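# The computational price of fitting exposure and outcome models separately in doubly robust tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust tests for a binary exposure and a binary outcome use two high-dimensional logistic fits, each weighted by the other. We ask whether this coupling is needed. We construct tests whose exposure residuals are computed without the outcomes, and whose outcome residuals are computed without the exposures. They are uniformly valid if either model is correct and sparse, and they use no sample-splitting. Separation nevertheless has a computational price. With $p$ covariates and coefficients of $\ell_1$-norm at most $B$, Pitman efficiency $1-\varepsilon$ is attainable in time $p^{O(B\log(B/\varepsilon))}$. Under the standard hardness assumption for noisy sparse parities, time $p^{\Omega(B\log(1/\varepsilon))}$ is necessary. Under the same assumption, the usual product-of-residuals test has worst-case size one for all separately trained polynomial-time learners that meet the usual rate conditions. One exchange of fitted coefficients restores full efficiency in polynomial time.

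## 1 Introduction

Suppose that a binary exposure $A$, a binary outcome $Y$ and $p$ covariates $L$ are recorded on $n$ independent subjects, with $p$ possibly far above $n$. To test for an exposure effect, one often regresses $A$ on $L$, regresses $Y$ on $L$, and correlates the residuals (Robins, Mark and Newey, 1992; Chernozhukov et al., 2018; Shah and Peters, 2020). The two regressions meet only in the last step. The exposure analysis can therefore be finished before outcomes are unblinded (Rubin, 2008). When many exposures are screened against many outcomes, each variable is fitted only once.

Dukes, Avagyan and Vansteelandt (2020) justify this recipe when both working models are correct. To retain validity when one is wrong, they give up the separation. Following Vermeulen and Vansteelandt (2015), they weight each logistic fit by the variance function of the other, and iterate. Related methods also pass information between the fits (Smucler, Rotnitzky and Robins, 2019; Tan, 2020; Ghosh and Tan, 2022). Shah and Bühlmann (2023) need no such exchange for two linear models, and allow the wrong model to be non-sparse. Their extension to generalized linear models again uses weights from both fits.

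In this work, we determine what the coupling buys. Separate fits can be doubly robust and, given enough computation, fully efficient. If sparse parities are hard, they cannot be both in polynomial time. The lower bound covers arbitrary algorithms for producing the residuals. It matches our construction up to a constant factor in the exponent whenever $\varepsilon\le1/B$. We know of no earlier result on this trade-off.

Several ingredients are borrowed. Inverse-variance weighting was used to linearize the logistic score by Guo et al. (2021). Approximate balancing is developed in Zubizarreta (2015) and Athey, Imbens and Wager (2018), and for general function classes in Hirshberg and Wager (2021) and Gu et al. (2026). In learning theory, Shalev-Shwartz, Shamir and Sridharan (2011) replace sigmoids by polynomials. Klivans and Kothari (2014) and Goel, Karmalkar and Klivans (2019) obtain hardness of agnostic learning from the correlation of ridge functions with parities. Our reduction faces an additional obstacle, because the exposure fit will know the support of the parity.

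Section 2 explains where the coupling comes from, and Section 3 defines the statistics we study. Section 4 gives the construction, Section 5 the lower bounds, and Section 6 a coupled benchmark. Proofs are in Appendix A.

## 2 Motivation

The null hypothesis is
$$H_0:\quad Y\perp\!\!\!\perp A\mid L .$$
Write $\pi_0(L)=E(A|L)$ and $m_0(L)=E(Y|L)$. The working models are $\pi_0(L)=\operatorname{expit}(\gamma^TL)$ and $m_0(L)=\operatorname{expit}(\beta^TL)$. Let $w=\operatorname{expit}'$, and let $\mathbb E_n$ denote a sample average.

Suppose the exposure model is correct. Multiply the weighted residual $\omega(\hat\gamma^TL_i)\{A_i-\operatorname{expit}(\hat\gamma^TL_i)\}$ by an outcome residual $q_i$. Estimating $\gamma$ then contributes to the normalized sum the term
$$-\sqrt n\,\mathbb E_n\{q_i\,(\omega w)(\gamma^TL_i)\,L_i^T\}(\hat\gamma-\gamma).$$
To remove it, one makes $q$ nearly orthogonal to $(\omega w)(\gamma^TL)L$. An analyst who never sees $A$ has to do this for every candidate $\gamma$.

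If $\omega w$ is a polynomial of degree $d$, orthogonality to at most $p^{d+1}$ monomials is enough. Efficiency, however, calls for $\omega=1$, and $w$ is not a polynomial. We will show that no other choice of residuals escapes this conflict.

## 3 Separable tests of the causal null hypothesis

Fix $B\ge2$ and $\kappa\in(0,1]$, and let $p$ and $s\ge1$ depend on $n$. The union model $\mathcal P^*$ consists of the laws that obey $H_0$ and the following conditions.

- **(a)** $\|L\|_\infty\le1$, the first coordinate of $L$ is $1$, and the eigenvalues of $E(LL^T)$ are at least $\kappa$.
- **(b)** $|\operatorname{logit}\pi_0(L)|\le B$ and $|\operatorname{logit}m_0(L)|\le B$.
- **(c)** At least one working model holds, with at most $s$ non-zero coefficients and coefficient $\ell_1$-norm at most $B$.

The intersection submodel $\mathcal P$ consists of those laws for which both working models satisfy (c).

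A *separable score* is a statistic
$$N_n=\frac1{\sqrt n}\sum_{i=1}^n r_iq_i,$$
where $r\in\mathbb R^n$ is any function of $(A_i,L_i)_{i\le n}$ and $q\in\mathbb R^n$ is any function of $(Y_i,L_i)_{i\le n}$. Both may also depend on a common random seed, so cross-validation and cross-fitting are allowed. The test statistic is
$$T_n=N_n/\hat\sigma_n,\qquad \hat\sigma_n^2=\mathbb E_n(r_i^2q_i^2)-\{\mathbb E_n(r_iq_i)\}^2 .$$

We call a score *regular* if:

- **(R1)** $\mathbb E_n r_i^2$ and $\mathbb E_nq_i^2$ are bounded by a constant;
- **(R2)** $\sup_{P\in\mathcal P^*}|E_PN_n|\to0$;
- **(R3)** for large $n$, $\operatorname{var}_PN_n$ is bounded away from $0$ and $\infty$ on $\mathcal P$.

Condition (R2) expresses double robustness. By uniform integrability, it holds whenever $N_n$ has bounded second moments on $\mathcal P^*$ and is uniformly asymptotically standard normal there after a non-random scaling.

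Let $U=\{A-\pi_0(L)\}\{Y-m_0(L)\}$, and let $G_n=n^{-1/2}\sum_iU_i$ be the oracle score. The local alternative $P^h$ has density $1+hU/\sqrt n$ with respect to $P$. It preserves $\pi_0$ and $m_0$, and has conditional log odds ratio $h/\sqrt n+O(1/n)$. The derivative of $E_{P^h}N_n$ at $h=0$ is $E_P(N_nG_n)$. Hence $\operatorname{corr}_P^2(N_n,G_n)$ is the Pitman efficacy of $N_n$ relative to that of the oracle score. We define
$$\operatorname{eff}(N)=\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\operatorname{corr}_P^2(N_n,G_n).$$

Running times are worst-case bit complexities, for covariates recorded to $O(\log(p\vee n))$ bits.

## 4 Estimation when the two fits are kept separate

### 4.1 Proposal

Let $g$ be a polynomial of degree at most $d$ that is positive on $\mathcal I=[-B-1,B+1]$, and put $\omega=g/w$. Choose a constant $R$ such that, on $\mathcal I$,
$$\omega\le R/4\qquad\text{and}\qquad\omega\operatorname{expit}(-B-1)\ge4/R .$$
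In particular $R\ge4$.

Let $\mathcal D$ be the set of products of $d+1$ coordinates of $L$, with repetition allowed. By (a), it contains all monomials of lower degree. With $\lambda=\{8(d+5)\log(p\vee n)/n\}^{1/2}$, define
$$\mathcal C=\Big\{v\in\mathbb R^n:\ \|v\|_\infty\le R,\ \max_{\phi\in\mathcal D}|\mathbb E_n v_i\phi(L_i)|\le R\lambda\Big\},$$
$$\mathcal K_A=\{v\in\mathcal C:\ (2A_i-1)v_i\ge1/R\text{ for all }i\}.$$

The exposure residuals are computed in three steps.

1. Let $\hat\gamma$ minimize $\mathbb E_n\{\log(1+e^{\gamma^TL_i})-A_i\gamma^TL_i\}+\lambda\|\gamma\|_1$ to within $1/n$. Let $\hat x_i$ be $\hat\gamma^TL_i$ truncated to $\mathcal I$.
2. Set $r_i^0=\omega(\hat x_i)\{A_i-\operatorname{expit}(\hat x_i)\}$.
3. Let $r$ be the Euclidean projection of $r^0$ onto $\mathcal K_A$. If $\mathcal K_A$ is empty, set $r=r^0$.

The vector $q$ is obtained in the same way, with $Y$ in place of $A$. Steps 1 and 3 are convex programs, solvable in time $(p\vee n)^{O(d+1)}$. Rounding errors of order $1/n$ in Step 2 do not affect the proofs.

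**Example 1: inverse probability weights.** For $g=1$, Step 2 gives $r_i^0=A_i/\hat\pi_i-(1-A_i)/(1-\hat\pi_i)$, where $\hat\pi_i=\operatorname{expit}(\hat x_i)$. Step 3 balances only the main effects.

**Example 2: nearly unweighted residuals.** If $g/w$ is close to one, then $r^0$ is close to the ordinary residual. Step 3 then also balances interactions of high order.

### 4.2 Asymptotic properties

**Theorem 1.** *Fix $g$, and suppose $s\log(p\vee n)=o(\sqrt n)$. The score of Section 4.1 is regular and has the following properties.*

*(i) For every $z$, $\ \sup_{P\in\mathcal P^*}|P(T_n\le z)-\Phi(z)|\to0$.*

*(ii) There is $c>0$ such that, for every $h>0$ and every $z$,*
$$\liminf_n\inf_{P\in\mathcal P^*}P^h(T_n>z)\ge\Phi(ch-z).$$

*(iii) Let $\Omega=\omega(\gamma^TL)\,\omega(\beta^TL)$ and $\nu=w(\gamma^TL)\,w(\beta^TL)$. Uniformly on $\mathcal P$,*
$$\operatorname{corr}_P^2(N_n,G_n)=\frac{\{E(\Omega\nu)\}^2}{E(\Omega^2\nu)\,E(\nu)}+o(1).$$

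**Remark.** The misspecified regression is subject only to the positivity condition (b), and its fit need not converge. By comparison, Theorem 2 of Dukes et al. (2020) needs both limiting coefficient vectors to be ultra-sparse. When both models are correct, their product condition $s_\gamma s_\beta\log^2(p\vee n)=o(n)$ implies our sparsity condition for the sparser model. For $d=0$, the $\ell_1$ bound in (c) is not used.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$, some $g$ of degree at most $CB\log(B/\varepsilon)$ gives $\operatorname{eff}(N)\ge1-\varepsilon$ in Theorem 1.*

**Remark.** These polynomials satisfy $2/3\le\omega\le4/3$, so one value of $R$ serves for all $\varepsilon$. Letting $\varepsilon$ decrease slowly enough with $n$ gives a regular separable score of efficiency one. The obstacle in the next section is therefore purely computational.

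## 5 Limits on separate estimation in polynomial time

### 5.1 Hiding a measured confounder

For a set $S$ of coordinates, write $\chi_S(V)=\prod_{l\in S}V_l$. Consider independent copies of $(V,K)$, where $V$ is uniform on $\{\pm1\}^D$ and $K\in\{\pm1\}$. The data form a *noisy $k$-parity* if $E(K|V)=\chi_S(V)/2$ for some $S$ of size $k$. They are *pure noise* if $E(K|V)=0$.

**Assumption 1 (Sparse parities are hard).** *There are $c_0>0$ and $k_0$ such that, for every $k\ge k_0$, no randomized algorithm running in time $O(D^{c_0k})$ does the following for all large $D$: it accepts every noisy $k$-parity with probability at least $2/3$, and accepts pure noise with probability at most $1/3$.*

This is a standard unproved conjecture. Its analogue holds for statistical query algorithms (Blum et al., 1994). The algorithm of Valiant (2015) takes time about $D^{0.8k}$.

Let $p=n^u$ for a fixed integer $u\ge3$, and let $M=\lfloor(p-1)/2\rfloor$. Take $L=(1,V,W)$, where $V$ and $W$ consist of independent uniform signs and $W$ has $M$ coordinates. For a set $S$ of $k$ coordinates of $V$, put
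$$x_S=\frac{B-1}{k}\sum_{l\in S}V_l,\qquad\delta=t/\sqrt n .$$
We use three families of laws. In each, $A$ and $Y$ are drawn independently with the probabilities shown.

| Law | Probability that $A=1$ | Probability that $Y=1$ |
|---|---|---|
| $P_S$ | $\operatorname{expit}(x_S)$ | $1/2$ |
| $P_{S,j,t}$ | $\operatorname{expit}(x_S+\delta W_j)$ | $1/2+\chi_S(V)W_j/4$ |
| $Q_{S,t}$ | $\operatorname{expit}(x_S+\delta Z)$ | $1/2+\chi_S(V)Z/4$ |

Here $Z$ is a further uniform sign, which is not observed. If $s\ge k+1$ and $|\delta|\le1$, then $P_S\in\mathcal P$ and $P_{S,j,t}\in\mathcal P^*$. For $t\neq0$, the law $Q_{S,t}$ violates $H_0$.

The exposure fit cannot locate $W_j$, because its coefficient is too small. The outcome fit cannot locate it quickly, because the parity masks it. We will show that a separable score then has nearly the same mean whether the confounder is measured or unmeasured. A regular score must therefore be insensitive to $Q_{S,t}$, and this costs power against a constant log odds ratio.

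### 5.2 Asymptotic properties

**Theorem 3.** *Under Assumption 1, there is a constant $C_0$, depending only on $c_0$ and $k_0$, with the following property. Let $p=n^u$ with $u\ge3$, and let $\tau\ge1$ and $s\ge C_0\tau$. Every regular separable score whose vector $q$ is computable in time $O(p^\tau)$ satisfies*
$$\operatorname{eff}(N)\le1-\exp(-C_0\tau/B).$$

**Remark.** No limit is placed on the computation of $r$. The loss can be large: the bound is at most $C_0\tau/B$, so at any fixed exponent the efficiency tends to zero as overlap deteriorates.

Theorems 1–3 immediately give the main conclusion.

**Corollary 1.** *Let $p=n^u$ with $u\ge3$, and let $s\to\infty$ with $s\log n=o(\sqrt n)$. Let $\tau^*(\varepsilon,B)$ be the infimum of those $\tau\ge1$ for which a regular separable score of efficiency at least $1-\varepsilon$ is computable in time $O(p^\tau)$. Under Assumption 1, for all $B\ge2$ and $\varepsilon\in(0,1/2]$,*
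$$cB\log(1/\varepsilon)\ \le\ \tau^*(\varepsilon,B)\ \le\ CB\log(B/\varepsilon),$$
*where $c,C>0$ do not depend on $B$ or $\varepsilon$. In particular, $\tau^*\asymp B\log(1/\varepsilon)$ for $\varepsilon\le1/B$.*

Ordinary plug-in tests are asymptotically equivalent to the oracle test on $\mathcal P$. The next result shows that they give up validity instead. It does not assume regularity.

**Theorem 4.** *Let $p=n^u$ with $u\ge3$, and let $s\to\infty$. Consider a separable score with $r_i=A_i-\hat\pi_i$ and $q_i=Y_i-\hat m_i$, where the fitted values lie in $[0,1]$ and $\hat m$ is computable in polynomial time. Suppose that, uniformly on $\mathcal P$,*
$$\mathbb E_n\{\hat\pi_i-\pi_0(L_i)\}^2+\mathbb E_n\{\hat m_i-m_0(L_i)\}^2=o_P(n^{-1/2}).$$
*Under Assumption 1, for every $z$,*
$$\limsup_n\sup_{P\in\mathcal P^*}P(T_n>z)=1 .$$

**Remark.** Under $P_{S,j,t}$, all but $k+1$ of the non-constant covariates are independent of everything else. Both lower bounds thus arise from laws in which even the misspecified regression involves only a fixed number of covariates.

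## 6 Estimation when the fits are exchanged once

To attribute the price to separation, we need a fast coupled score that is efficient and is valid on the same class $\mathcal P^*$.

Write $\ell=\log(p\vee n)$, $n_0=\lceil n(s\ell/\sqrt n)^{1/2}\rceil$ and $n_1=n-n_0$. On the first $n_0$ observations, fit both logistic Lassos with penalty $\lambda_0=(40\ell/n_0)^{1/2}$. Let $\tilde x(L)$ and $\tilde y(L)$ be the two linear predictors, truncated to $\mathcal I$. On the other $n_1$ observations, run Steps 2 and 3 with these predictors, $\omega=1$, $\lambda=(40\ell/n_1)^{1/2}$ and
$$\mathcal D=\{w(\tilde x(L))L_j,\ w(\tilde y(L))L_j:\ j\le p\}.$$
Form $N_n$ and $T_n$ from these $n_1$ observations. Only two coefficient vectors pass between the fits.

**Theorem 5.** *If $s\log(p\vee n)=o(\sqrt n)$, this score is regular, satisfies conclusion (i) of Theorem 1, and has efficiency one. It is computable in time $O\{(p\vee n)^C\}$ for an absolute constant $C$.*

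## 7 Discussion

The weights that pass between bias-reduced fits tell each fit which $p$ functions it must balance. Without this information, a fit must guard against a much larger family of functions, or else the test must use a less efficient score. Corollary 1 quantifies the choice.

Our lower bounds are conditional on Assumption 1 and are proved for $p=n^u$ with $u\ge3$. They concern worst-case laws, and we have not studied finite-sample performance. Theorem 3 applies to inner products of separately computed vectors, and measures power through Pitman efficacy. For fixed $\varepsilon$ and large $B$, a factor $\log B$ remains between the two exponents.

## Appendix A

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the law within the class under study. An unadorned $\pi$ denotes the number $3.14\ldots$.

### A.1 An auxiliary result on projections

Define $\|v\|_*=\sup_{v'\in\mathcal C}\mathbb E_n(v_iv_i')$. This is a norm, and the definition of $\mathcal C$ gives
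$$\|v\|_*\le R\,\mathbb E_n|v_i|,\qquad\Big\|\Big(\sum_{\phi\in\mathcal D}\theta_\phi\phi(L_i)\Big)_{i\le n}\Big\|_*\le R\lambda\|\theta\|_1.\tag{A.1}$$

**Lemma 1.** *Suppose $\xi\in\frac12\mathcal C$ and $(2A_i-1)\xi_i\ge2/R$ for all $i$. The projection $r$ of any $r^0$ onto $\mathcal K_A$ satisfies*
$$\|r-\xi\|_*\le(1+2R^2)\|r^0-\xi\|_*,\qquad\mathbb E_n(r_i-\xi_i)^2\le2\|r^0-\xi\|_* .$$

*Proof.* For each $v\in\mathcal C$, the point $\xi+v/R^2$ lies in $\mathcal K_A$. The projection inequality gives
$$\mathbb E_n\{(r_i^0-r_i)(\xi_i+v_i/R^2-r_i)\}\le0.$$
Taking the supremum over $v$, and using $r-\xi\in2\mathcal C$, we get
$$R^{-2}\|r^0-r\|_*\le\mathbb E_n\{(r_i^0-r_i)(r_i-\xi_i)\}\le2\|r^0-\xi\|_*-\mathbb E_n(r_i-\xi_i)^2 .$$
The second claim follows at once, and the first by the triangle inequality. ∎

### A.2 Proof of Theorem 1

By symmetry, suppose that the exposure model satisfies (c). Write
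$$x_i=\gamma^TL_i,\quad y_i=\operatorname{logit}m_0(L_i),\quad a_i=A_i-\pi_0(L_i),\quad b_i=Y_i-m_0(L_i),$$
and $\Delta_i=(\hat\gamma-\gamma)^TL_i$. By construction, $(2A_i-1)r_i$ and $(2Y_i-1)q_i$ always lie in $[1/R,R]$.

**Step 1: concentration.** Let $\mathcal E$ be the event that, for all $\phi\in\mathcal D$,
$$\|\mathbb E_na_iL_i\|_\infty\le\lambda/2,\qquad\|\mathbb E_nL_iL_i^T-ELL^T\|_\infty\le\lambda,$$
$$|\mathbb E_n\omega(x_i)a_i\phi(L_i)|\le R\lambda/8,\qquad|\mathbb E_n\omega(y_i)b_i\phi(L_i)|\le R\lambda/8,$$
$$\|\mathbb E_n\omega'(x_i)a_i\phi(L_i)L_i\|_\infty\le C\lambda,\qquad\|\mathbb E_n\omega'(x_i)a_iq_iL_i\|_\infty\le C\lambda .$$
The matrix norm here is the largest absolute entry.

There are at most $6p^{d+2}$ scalar averages. By Hoeffding's inequality, each bound fails with probability at most $2e^{-n\lambda^2/8}$. For the last bound we condition on $(Y_i,L_i)_{i\le n}$. This fixes $q$ and, by $H_0$, leaves the $a_i$ independent and centred. Thus $P(\mathcal E^c)\le12n^{-3}$.

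On $\mathcal E$, the set $\mathcal K_Y$ contains $(\omega(y_i)b_i)_{i\le n}$, so $q\in\mathcal C$. Steps 2 and 3 take place on $\mathcal E$, with $n$ large.

**Step 2: the Lasso.** We use the standard localization argument (Bühlmann and van de Geer, 2011). Put $v=(\hat\gamma-\gamma)/\max(1,\|\hat\gamma-\gamma\|_1)$ and $w_*=w(B+1)$. By convexity, the penalized objective at $\gamma+v$ exceeds that at $\gamma$ by at most $1/n\le\lambda^2$. Since $|v^TL_i|\le1$, Taylor's theorem gives
$$\frac{w_*}2\mathbb E_n(v^TL_i)^2+\frac\lambda2\|v\|_1\le2\lambda\sqrt s\,\|v\|_2+\lambda^2 .$$
Also $\mathbb E_n(v^TL_i)^2\ge\kappa\|v\|_2^2-\lambda\|v\|_1$. Applying this to half of the quadratic term yields
$$\frac{w_*}4\mathbb E_n(v^TL_i)^2+\frac\lambda4\|v\|_1\le2\lambda\sqrt s\,\|v\|_2-\frac{w_*\kappa}4\|v\|_2^2+\lambda^2\le Cs\lambda^2 .$$
As $s\lambda\to0$, we have $\|v\|_1<1$, so $v=\hat\gamma-\gamma$. Hence no truncation occurs, and
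$$\|\hat\gamma-\gamma\|_1\le Cs\lambda,\qquad\mathbb E_n\Delta_i^2\le Cs\lambda^2.\tag{A.2}$$

**Step 3: the projected residual.** Since $\omega w=g$, Taylor's theorem gives
$$r_i^0=\xi_i-g(x_i)\Delta_i+O(\Delta_i^2),\qquad\xi_i=\{\omega(x_i)+\omega'(x_i)\Delta_i\}a_i .$$
Write $g(x)=\sum_lg_lx^l$. The function $g(\gamma^TL)(\hat\gamma-\gamma)^TL$ is a linear combination of elements of $\mathcal D$, with coefficient $\ell_1$-norm at most $\sum_l|g_l|B^l\|\hat\gamma-\gamma\|_1$. Thus (A.1) and (A.2) give $\|r^0-\xi\|_*\le Cs\lambda^2$.

Moreover,
$$|\xi_i|\le R/4+Cs\lambda,\qquad(2A_i-1)\xi_i\ge4/R-Cs\lambda,\qquad|\mathbb E_n\xi_i\phi(L_i)|\le R\lambda/8+Cs\lambda^2 .$$
So Lemma 1 applies. Together with $q\in\mathcal C$ and the last bound in $\mathcal E$, it yields
$$|\mathbb E_n\{r_i-\omega(x_i)a_i\}q_i|\le Cs\lambda^2,\qquad\mathbb E_n\{r_i-\omega(x_i)a_i\}^2\le Cs\lambda^2.\tag{A.3}$$

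**Step 4: size.** Let $\tilde N_n=n^{-1/2}\sum_i\omega(x_i)a_iq_i$. The difference $|N_n-\tilde N_n|$ is at most $C\sqrt n\,s\lambda^2=o(1)$ on $\mathcal E$, and at most $C\sqrt n$ everywhere. It therefore tends to zero in $L^2$. Since $E\tilde N_n=0$, (R2) holds. Condition (R1) is immediate.

Given $(Y_i,L_i)_{i\le n}$, the summands of $\tilde N_n$ are independent and centred, and are bounded by $C/\sqrt n$. The conditional variance is
$$\sigma_n^2=\mathbb E_n\{\omega(x_i)^2w(x_i)q_i^2\}\in[c,C].$$
The Berry–Esseen theorem shows that $\tilde N_n/\sigma_n$ is uniformly asymptotically standard normal. By (A.3), the conditional Chebyshev inequality and $(\mathbb E_nr_iq_i)^2=N_n^2/n$, we have $\hat\sigma_n^2-\sigma_n^2=o_P(1)$. Hence $T_n=\tilde N_n/\sigma_n+o_P(1)$ uniformly, which proves (i).

**Step 5: power.** The sample likelihood ratio of $P^h$ to $P$ has second moment at most $e^{h^2}$. The last expansion therefore also holds under $P^h$. Under that law, given $(Y_i,L_i)_{i\le n}$, the $a_i$ are independent with means $hn^{-1/2}w(x_i)b_i$. So $\tilde N_n$ has conditional variance $\sigma_n^2+o(1)$ and conditional mean
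$$h\,\mathbb E_n\{g(x_i)q_ib_i\}\ge h\,R^{-1}\operatorname{expit}(-B)\min_{\mathcal I}g .$$
The Berry–Esseen theorem now gives (ii).

**Step 6: efficiency.** On $\mathcal P$, the outcome version of (A.3) gives $E\,\mathbb E_n\{q_i-\omega(y_i)b_i\}^2\to0$. Conditioning once more on $(Y_i,L_i)_{i\le n}$, we find that $\tilde N_n-n^{-1/2}\sum_i\Omega_iU_i\to0$ in $L^2$. Since $E(U^2|L)=\nu$, this proves (R3) and (iii). ∎

### A.3 Proof of Theorem 2

The ratio in Theorem 1(iii) equals $1-\min_cE\{\nu(1-c\Omega)^2\}/E\nu$, which is at least $1-\|\Omega-1\|_\infty^2$. It therefore suffices to find $g$ with $|g/w-1|<\varepsilon/3$ on $\mathcal I$. The strict inequality lets us round its coefficients to rationals.

**Step 1: a rapidly decreasing polynomial.** Polynomials of this kind are studied by Ivanov and Totik (1990); we give a direct construction. Put $\bar B=B+1$, and let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. For odd $l$, define
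$$\psi_l(x)=\frac{\mathsf T_l(x/\bar B)}{\mathsf T_l'(0)\,x/\bar B}.$$
This is an even polynomial with only real zeros, and $\psi_l(0)=1$. If $x=\bar B\sin\theta$, then $\psi_l(x)=\sin(l\theta)/(l\sin\theta)$. Hence $|\psi_l(x)|\le\min\{1,\bar B/(l|x|)\}$ on $\mathcal I$.

Let $l_j$ be the least odd integer that is at least $e\bar B/j$. For an integer $l_0\ge1$, put
$$\Xi(x)=(-1)^{l_0}\mathsf T_{2l_0}(x/\bar B)\prod_{j=1}^{\lfloor\bar B\rfloor}\psi_{l_j}(x).$$
Its degree is at most $2l_0+e\bar B(1+\log\bar B)+\bar B$. On $\mathcal I$, every factor has modulus at most one, and those with $j\le|x|$ have modulus at most $1/e$. Thus $|\Xi(x)|\le e^{1-|x|}$ there.

Since $\Xi$ is a product of factors $1-x^2/z^2$ with $z$ real, $\Xi(\mathrm iy)$ is a polynomial in $y^2$ with non-negative coefficients and constant term one. With $z_j=(2j+1)\pi$, it follows that
$$\Xi(\mathrm iz_j)\ge(2j+1)^2\{\Xi(\mathrm i\pi)-1\}.$$
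For the same reason each $\psi_{l_j}(\mathrm i\pi)\ge1$, so
$$\Xi(\mathrm i\pi)\ge|\mathsf T_{2l_0}(\mathrm i\pi/\bar B)|\ge\tfrac12(1+\pi/\bar B)^{2l_0}.$$

**Step 2: cancelling the poles.** We have $w(x)=\frac14\operatorname{sech}^2(x/2)$, and the classical expansion
$$\operatorname{sech}(x/2)=\sum_{j\ge0}\frac{4(-1)^jz_j}{x^2+z_j^2}.$$
Define
$$f(x)=\sum_{j\ge0}\frac{4(-1)^jz_j}{x^2+z_j^2}\Big\{1-\frac{\Xi(x)}{\Xi(\mathrm iz_j)}\Big\}.$$
Each term is a real polynomial of degree less than $\deg\Xi$. The series converges for all real $x$, so $f$ is such a polynomial too. On $\mathcal I$,
$$|\cosh(x/2)f(x)-1|\le\cosh(x/2)\,e^{1-|x|}\sum_{j\ge0}\frac4{z_j\,\Xi(\mathrm iz_j)}\le\frac4{\Xi(\mathrm i\pi)-1}.$$
This is at most $\varepsilon/8$ for $l_0=\lceil C\bar B\log(1/\varepsilon)\rceil$, with $C$ absolute. Then $g=f^2/4$ has the required accuracy and degree. ∎

### A.4 Proof of Theorem 3

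By (R1), there is a constant $R$ with $\|r\|_2^2,\|q\|_2^2\le R^2n$. Fix an even $k$, to be chosen in Step 3, and let $t\in(0,1]$.

Let $W^j\in\{\pm1\}^n$ be the sample column of $W_j$. Let $Z^1,\dots,Z^M$ be further independent uniform sign vectors. Let $K\in\{\pm1\}^n$ hold noisy parity labels for the $n$ observations of $V$, with noise independent of everything else.

For sign vectors, $Kz$ denotes the coordinatewise product, and $z_I=\prod_{i\in I}z_i$ for $I\subseteq\{1,\dots,n\}$. Suppressing the covariates and the seed, write $q(y)$ for the residual vector computed from the outcomes $(1+y_i)/2$. Define
$$F_I=\frac1M\sum_{j=1}^M\{q(KW^j)W_I^j-q(KZ^j)Z_I^j\},\qquad\Psi=\sum_In^{-|I|}\|F_I\|_2^2 .$$
Since $\sum_In^{-|I|}\le e$, we have $0\le\Psi\le4eR^2n$. Write $E_S$ for expectation when the parity has support $S$.

**Step 1: $\Psi$ controls the difference in means.** Let $\bar r(z)$ be the mean of $r$, given the covariates and the seed, when the $A_i$ are independent with probabilities $\operatorname{expit}(x_{S,i}+\delta z_i)$. By separability and conditional independence,
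$$E_{P_{S,j,t}}N_n=n^{-1/2}E_S\langle\bar r(W^j),q(KW^j)\rangle,\qquad E_{Q_{S,t}}N_n=n^{-1/2}E_S\langle\bar r(Z^j),q(KZ^j)\rangle .$$

Let $\mu_a(x)$ be the probability that a Bernoulli variable with logit $x$ equals $a$. For $z_i=\pm1$, write
$$\mu_a(x_{S,i}+\delta z_i)=\bar\mu_i(a)\{1+z_i\eta_i(a)\},$$
where $\bar\mu_i$ is the average of the two distributions. Under $\bar\mu_i$, the function $\eta_i$ has mean zero. Since $\log\mu_a$ is 1-Lipschitz, $|\eta_i|\le\tanh\delta\le n^{-1/2}$.

Expanding the product likelihood gives
$$\bar r(z)=\sum_I\alpha_Iz_I,\qquad\alpha_I=E_{\bar\mu}\Big\{r\prod_{i\in I}\eta_i(A_i)\Big\}.$$
The products here are orthogonal under $\bar\mu=\bigotimes_i\bar\mu_i$, with squared norms at most $n^{-|I|}$. Bessel's inequality gives $\sum_In^{|I|}\|\alpha_I\|_2^2\le R^2n$. By the Cauchy–Schwarz inequality,
$$\Big|\frac1M\sum_jE_{P_{S,j,t}}N_n-E_{Q_{S,t}}N_n\Big|=\frac1{\sqrt n}\Big|E_S\sum_I\langle\alpha_I,F_I\rangle\Big|\le R\,(E_S\Psi)^{1/2}.\tag{A.4}$$
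The statistic $\Psi$ can be evaluated without knowing $S$, $t$ or $r$.

**Step 2: $\Psi$ is small under pure noise.** Expand $q(y)=\sum_J\hat q_Jy_J$. By Parseval's identity, $\sum_J\|\hat q_J\|_2^2\le R^2n$. With $\epsilon_J=M^{-1}\sum_j(W_J^j-Z_J^j)$, we have
$$F_I=\sum_J\hat q_J\,K_J\,\epsilon_{I\triangle J}.$$
Under pure noise, $K$ is uniform and independent of all the $\hat q_J$ and $\epsilon_J$. Hence $E\|F_I\|_2^2\le R^2n\,E\max_J\epsilon_J^2$.

We now use the small bias of a random set of sign vectors (cf. Naor and Naor, 1993). We have $\epsilon_\emptyset=0$, and every other $M\epsilon_J$ is a sum of $2M$ independent signs. Therefore
$$P\big(\max_J|\epsilon_J|>x\big)\le2^{n+1}e^{-Mx^2/4}.$$
Integration gives $E\max_J\epsilon_J^2\le Cn/M$. Thus $E\Psi\le Cn^2/M\le C/n$.

**Step 3: the reduction.** The identity
$$\sum_In^{-|I|}z_Iz_I'=\prod_i(1+z_iz_i'/n)$$
expresses $\Psi$ as a sum of $4M^2$ explicit terms. So $\Psi$ can be computed from $n$ labelled examples by generating $W$, the $Z^j$ and the seed, and calling the algorithm for $q$ a total of $2M$ times.

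Suppose that $E_S\Psi\ge n^{-1/2}$ for all $S$ and all large $n$. Average $\Psi$ over $n^4$ independent batches, and accept if the average exceeds $n^{-1/2}/2$. The average has standard deviation at most $C/n$. By Step 2 and Chebyshev's inequality, this rule distinguishes every noisy $k$-parity from pure noise with error tending to zero. Its running time is $O(p^{C_1\tau})$ for an absolute constant $C_1$.

For an instance of arbitrary dimension $D$, take the least $n$ with $p-1-M\ge D$, and pad $V$ with independent signs. Then $p=O(D)$. Let $k$ be the least even integer that is at least $\max(k_0,C_1\tau/c_0)$. For this $k$, the rule contradicts Assumption 1.

Hence, along an infinite sequence of sample sizes, there are sets $S=S_n$ with $E_S\Psi<n^{-1/2}$. We work along this sequence from now on. By (A.4) and (R2),
$$E_{Q_{S,t}}N_n\to0\qquad\text{for every }t\in(0,1].\tag{A.5}$$

**Step 4: a forced orthogonality.** Under $P_S$, we have $U=\{A-\operatorname{expit}(x_S)\}(Y-1/2)$. Put $H_n=n^{-1/2}\sum_i\chi_{S,i}U_i$. Averaging over $Z$ shows that the density of one observation is
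$$\frac{dQ_{S,t}}{dP_S}=1+\delta\chi_SU+O(\delta^2).$$
Let $v\le Ct^2/n$ be its variance, and let $\Lambda$ be the sample likelihood ratio. When $\Lambda$ is expanded in the centred densities, the terms involving two or more observations have total squared norm $(1+v)^n-1-nv\le Ct^4$. The linear terms differ from $tH_n$ by at most $Ct^2/\sqrt n$ in norm. Thus $\|\Lambda-1-tH_n\|_{L^2(P_S)}\le Ct^2$, and
$$|E_{P_S}N_nH_n|\le t^{-1}\big(|E_{Q_{S,t}}N_n|+|E_{P_S}N_n|\big)+Ct\,\|N_n\|_{L^2(P_S)} .$$
Let $n\to\infty$ and then $t\to0$. By (A.5), (R2) and (R3), $\operatorname{corr}_{P_S}(N_n,H_n)\to0$.

Both $G_n$ and $H_n$ have variance $Ew(x_S)/4$. Their correlation is
$$\varrho=\frac{E\{w(x_S)\chi_S\}}{Ew(x_S)},$$
which does not depend on $n$ or $S$. The variance of $G_n-\varrho H_n$ is $(1-\varrho^2)\operatorname{var}G_n$. The Cauchy–Schwarz inequality therefore gives $\operatorname{eff}(N)\le1-\varrho^2$.

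**Step 5: the size of $\varrho$.** The logistic density $w$ has characteristic function $\hat w(y)=\pi y/\sinh(\pi y)$. This function is positive, and $|(\log\hat w)'|\le\pi$. With $\theta=(B-1)/k$,
$$Ee^{\mathrm iyx_S}=\cos^k(\theta y),\qquad E(e^{\mathrm iyx_S}\chi_S)=\mathrm i^k\sin^k(\theta y).$$
Since $k$ is even, Fourier inversion and a shift of the variable give
$$|\varrho|=\frac{\int\cos^k(\theta y)\,\hat w\{y+\pi/(2\theta)\}\,dy}{\int\cos^k(\theta y)\,\hat w(y)\,dy}\ge e^{-\pi^2/(2\theta)} .$$
As $B\ge2$, we obtain $\varrho^2\ge e^{-2\pi^2k/B}$. Finally, choose $C_0$ so that $2\pi^2k\le C_0\tau$ for all $\tau\ge1$. This also ensures $s\ge k+1$. ∎

### A.5 Proof of Theorem 4

Let $\bar P_t$ be the law obtained by drawing $j$ uniformly and then sampling from $P_{S,j,t}$. Write
$$a_i=A_i-\operatorname{expit}(x_{S,i}),\qquad e_i^A=\hat\pi_i-\operatorname{expit}(x_{S,i}),\qquad e_i^Y=\hat m_i-1/2.$$

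**Step 1: neither fit notices the confounder.** Under $\bar P_0$, the exposure and covariate data have the same law as under $P_S$. So $\mathbb E_n(e_i^A)^2=o_P(n^{-1/2})$.

Given labelled examples $(V,K)$, one can generate $W$ and $j$, set $2Y-1=KW^j$, and check in polynomial time whether $\mathbb E_n(e_i^Y)^2>n^{-1/2}$. Under pure noise, this event has probability tending to zero. Suppose its probability under every noisy $k$-parity were bounded away from zero for all large $n$. A constant number of repetitions would then distinguish the two cases, contradicting Assumption 1 for a large even $k$.

Hence, along a subsequence and for suitable $S=S_n$, we have $\mathbb E_n(e_i^Y)^2\le n^{-1/2}$ with $\bar P_0$-probability tending to one.

**Step 2: expansion.** With $G_n'=n^{-1/2}\sum_ia_i(Y_i-1/2)$,
$$N_n=G_n'-\frac1{\sqrt n}\sum_ia_ie_i^Y-\frac1{2\sqrt n}\sum_ie_i^AK_iW_i^j+\frac1{\sqrt n}\sum_ie_i^Ae_i^Y .$$
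We work under $\bar P_0$. The last remainder is $o_P(1)$ by the Cauchy–Schwarz inequality. Given the outcomes, covariates and seed, the first has second moment at most $\mathbb E_n(e_i^Y)^2$.

For the middle remainder, condition on the exposures, the covariates, $K$ and the seed. The index $j$ is still uniform, so the conditional second moment is at most
$$\|\Sigma\|_{\rm op}\,\mathbb E_n(e_i^A)^2,\qquad\Sigma=M^{-1}\sum_jW^j(W^j)^T.$$
Since $E\|\Sigma-I_n\|_F^2\le n^2/M\to0$, this remainder is also $o_P(1)$.

The same error bounds give $\hat\sigma_n^2\to\sigma^2=Ew(x_S)/4$ in probability. Therefore $T_n=G_n'/\sigma+o_P(1)$.

**Step 3: the shift.** For each fixed real $t$, the likelihood ratio of $\bar P_t$ to $\bar P_0$ has bounded second moment. So the expansion also holds under $\bar P_t$. Given $j$, the statistic $G_n'$ is a normalized sum of bounded i.i.d. variables. Its variance tends to $\sigma^2$, and its mean is
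$$\frac{\sqrt n}4E\big[\{\operatorname{expit}(x_S+\delta W_j)-\operatorname{expit}(x_S)\}\chi_SW_j\big]\to t\varrho\sigma^2 .$$
Thus $\bar P_t(T_n>z)\to\Phi(t\varrho\sigma-z)$. For large $n$, $\bar P_t$ is a mixture of sampling laws from $\mathcal P^*$. By Step 5 of Section A.4, $\varrho\ne0$. Letting $t\varrho\to\infty$ completes the proof. ∎

### A.6 Proof of Theorem 5

Put $\alpha_n=s\ell/\sqrt n\to0$. Then $n_0=o(n)$, $s\lambda_0=O(\alpha_n^{3/4})$ and $\sqrt n\,s\lambda_0^2=O(\alpha_n^{1/2})$. For large $n$, $\lambda\le\lambda_0$.

Suppose the exposure model satisfies (c), and let $\tilde\gamma$ be its pilot estimate. Define $a_i$ and $b_i$ as in Section A.2, and put $\Delta_i=(\tilde\gamma-\gamma)^TL_i$. Given the pilot sample, $\mathcal D$ is fixed. Steps 1 and 2 of Section A.2 show that the following hold outside an event of probability $O(n^{-3})$:

- (A.2) holds in the pilot sample, with $\lambda_0$ in place of $\lambda$;
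- the two sample Gram matrices differ entrywise by at most $2\lambda_0$;
- the vectors $a$ and $b$ of the main sample lie in $\frac12\mathcal C$.

Consequently $q\in\mathcal C$, and
$$\mathbb E_{n_1}\Delta_i^2\le Cs\lambda_0^2+2\lambda_0\|\tilde\gamma-\gamma\|_1^2\le Cs\lambda_0^2.$$

Expanding about the pilot predictor gives $r_i^0=a_i-w(\tilde x(L_i))\Delta_i+O(\Delta_i^2)$. By (A.1), $\|r^0-a\|_*\le Cs\lambda_0^2$. Lemma 1 with $\xi=a$ then gives (A.3) on the main sample, with $\omega=1$ and bound $Cs\lambda_0^2=o(n^{-1/2})$.

Steps 4 and 6 of Section A.2 now apply, conditioning also on the pilot sample. They give regularity and uniform asymptotic normality. On $\mathcal P$, they show that $N_n-n_1^{-1/2}\sum_{i>n_0}U_i\to0$ in $L^2$. The squared correlation of the latter sum with $G_n$ is $n_1/n\to1$. Finally, the procedure consists of four convex programs with $O(p+n)$ variables and constraints. ∎
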